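# Near-Optimality of Mulmuley's Time–Processor Bound for Max-Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a minimum cut, and hence the value of a maximum flow, in a network with $n$ nodes and arbitrary capacities can be computed in time $O(n\log^6 n/\log P)$ by a non-uniform PRAM without bit operations. The number $P$ of processors may be anything between a fixed polynomial in $n$ and $2^n$. This is optimal up to logarithmic factors when $P\ge 2^{\sqrt n}$. In particular, Mulmuley's theorem, which rules out time $\sqrt n/a$ on $2^{\sqrt n/a}$ processors, has the best possible exponent. Among machines that are linear in the capacities, our algorithm is optimal up to logarithmic factors throughout the range. We also obtain simple lower bounds in the same model for deciding subset-sum with short weights and for approximating knapsack.

**Keywords** Computational complexity · PRAM without bit operations · Minimum cut · Strongly polynomial algorithms · Online prediction · Subset-sum

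## 1 Introduction

The PRAM without bit operations is one of the few general models of parallel computation in which strong lower bounds are known. Mulmuley [14] proved that, for some constant $a$, it cannot decide the max-flow problem on $n$ nodes in time $\sqrt n/a$ with $2^{\sqrt n/a}$ processors, even when the capacities have $O(n^2)$ bits. Buhrman, Loff and Torenvliet [2] used his technique to obtain the same bound for knapsack, as well as a bound for approximating knapsack. They asked whether the gap between the latter and their algorithm can be closed.

That two such different problems receive the same bound suggests that the square root belongs to the technique, and has little to do with either problem. We show that for max-flow it is the correct answer.

**Theorem 1** *There is a constant $c_0$ such that, for $n^{c_0}\le P\le 2^n$, a non-uniform PRAM without bit operations with $P$ processors can find a minimum cut and the value of a maximum flow in any $n$-node network in time*
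$$O\!\left(\frac{n\log^6 n}{\log P}\right).$$
*The bound does not depend on the capacities, and the machine is linear in them.*

Informally, a machine is linear if it never multiplies two numbers that both depend on the capacities other than through the outcomes of comparisons. Together with Mulmuley's lower bound, in a form which we prove in Section 5, Theorem 1 gives the following.

**Corollary 1** *In the non-uniform PRAM model without bit operations:*

1. *Max-flow can be decided in time $O(\sqrt n\log^3 n)$ with $2^{O(\sqrt n\log^3 n)}$ processors.*
2. *For $2^{\sqrt n}\le P\le 2^n$, the time needed to decide max-flow with $P$ processors is $\tilde\Theta(n/\log P)$.*
3. *For linear machines, the same is true for all $n^{c_0}\le P\le 2^n$.*

Max-flow is $\mathsf P$-complete [7]. For polynomially bounded capacities it is in $\mathsf{RNC}$ [13, 15], and scaling then handles $b$-bit capacities in time $\tilde O(b)$. On Mulmuley's instances this is $\tilde O(n^2)$. The best published bound that we know of which is independent of the capacities is $\tilde O(m)$ for $m$ arcs, and this is again $\tilde O(n^2)$ on dense networks. We refer to Orlin [16] and to Karczmarz and Pilarski [12], who review the literature and point out a gap in an earlier claim of $O(n)$ iterations. Theorem 1 gives $\tilde O(n)$ with polynomially many processors, and the time keeps falling as processors are added. Unlike those algorithms, ours does not output the flow on each arc.

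The proof arranges the computation as a sequence of $\tilde O(n)$ decisions of $O(\log n)$ bits each. Every decision can be computed in polylogarithmic time from the input and the earlier decisions alone, so no flow is carried from one step to the next. With $P$ processors we can then guess and check about $\log P/\log n$ decisions at once.

Two known ideas go into this. The first is that an approximate flow reveals exact information about the minimum cuts, namely a pair $(u,v)$ such that every minimum cut containing $u$ also contains $v$. This goes back to Tardos [19] and Orlin [16], and collecting such pairs and contracting their cycles is familiar from submodular minimization [10]. But there are about $n^2$ pairs to collect.

The second idea is that an unknown linear order can be predicted with $\tilde O(n)$ mistakes [6, 8]. Our contribution is to join the two. We show that one rounding step, started from scratch, finds a pair that contradicts *any* given prediction, and we use a predictor that can be recomputed in parallel from its list of mistakes. A related result of Jiang [11] finds an integral minimizer of a convex function with a near-linear number of separation queries, but takes exponential time to choose them.

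We also return to the questions of [2]. We observe that the $\sqrt n$ bound holds for the decision version of subset-sum with $O(n)$-bit weights, which answers their first question. The earlier bounds of Yao [20] and Sen [18] do not limit the bit-length. The same observation improves the exponent in their bound for approximating knapsack from $\frac14$ to $\frac12$, which narrows their gap without closing it. Both results are easy, since these problems can express the parity of an integer.

Section 2 describes the model. In Section 3 we present the rounding step and the predictor, and in Section 4 we combine them to prove Theorem 1. The lower bounds are in Section 5.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. A tilde hides factors polylogarithmic in $n$, and $n$ is assumed to be sufficiently large. The matrix $E_{i,j}$ has a $1$ in position $(i,j)$ and zeros elsewhere.

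### 2.1 The PRAM Without Bit Operations

We use the simplified form of Mulmuley's model given in [2, Section 2.2]. A machine has $P$ synchronous processors which share a set of integer registers, and each input number occupies one register. In one step, a processor may add, subtract or multiply two registers or constants, or it may branch according to whether a register is positive. Concurrent reads are allowed, and concurrent writes are resolved by priority. The model is non-uniform, in that the programs may depend on the size of the problem.

Once the outcomes of the earlier branches are fixed, each register holds a polynomial in the inputs. The machine has *degree* $D\ge1$ if these polynomials have degree at most $D$ in every run, and it is *linear* if it has degree $1$. A machine that runs for $T$ steps has degree $2^T$.

A linear machine can record the outcome of a comparison as a bit, and it can evaluate a Boolean circuit of size $S$ and depth $d$ on such bits in time $O(d)$ with $O(S)$ processors. By multiplying numbers with bits and adding the results, it can also select or sum any specified subset of $n^{O(1)}$ numbers in time $O(\log n)$. We therefore have no need for pointers.

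We say that a task can be done *quickly* if a linear machine with $n^{O(1)}$ processors can do it in time $O(\log^2 n)$. The following can be computed quickly from inputs of $n^{O(1)}$ bits, given in binary:

- the transitive closure of a directed graph;
- the determinant and the adjugate of an integer matrix [1];
- an integral maximum flow, when the capacities are integers bounded by $n^{O(1)}$ [13, 15].

For the last item, split the arcs into arcs of unit capacity and add $z$ unit arcs from the sink to the source. Form a bipartite graph with a copy of each arc on either side. Join $e$ to $e'$ if the head of $e$ is the tail of $e'$, and join $e$ to itself unless it is one of the added arcs. This graph has a perfect matching exactly when there is a flow of value $z$, and the arcs not matched to themselves give such a flow. We try all $z$ in parallel.

The circuits of [15] have depth $O(\log^2n)$ and find a perfect matching, if there is one, with probability at least $\frac12$. By a union bound, some fixed list of polynomially many random strings contains a successful string for every graph of the given size. We build this list into the program.

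### 2.2 Networks and Safe Pairs

A *network* has a set $V$ of nodes, a source $s$, a sink $t$, and a capacity $c(u,v)\ge0$ for each ordered pair of distinct nodes. Missing arcs have capacity $0$. The nodes other than $s$ and $t$ are called *inner*.

A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$, and its capacity is $c(S)=\sum_{u\in S,\,v\notin S}c(u,v)$. The minimum capacity of a cut equals the maximum value of a flow. To *decide max-flow* is to decide whether this value is at least a given integer.

**Definition 1** A pair $(u,v)$ of nodes is *safe* if every minimum cut that contains $u$ also contains $v$.

Safety is transitive. The pairs $(u,s)$ and $(t,u)$ are always safe, and $(s,t)$ never is. No minimum cut separates the nodes on a cycle of safe pairs, so contracting these nodes leaves the minimum cuts unchanged.

A *tournament* on a set is a relation that contains exactly one of $(u,v)$ and $(v,u)$ for any two distinct elements $u,v$. It need not be transitive.

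## 3 Rounding and Prediction

### 3.1 A Safe Pair Against Any Tournament

Think of a tournament $\tau$ as a guess of the direction in which each pair will turn out to be safe. The next theorem says that we can either finish, or place a node on its side of the cut, or find a safe pair that goes against the guess.

**Theorem 2** *Given a network with at most $n$ nodes and a tournament $\tau$ on its inner nodes, we can quickly do one of the following:*

1. *report, correctly, that $\{s\}$ is a minimum cut;*
2. *find a safe pair $(s,u)$ or $(u,t)$, with $u$ an inner node;*
3. *find a safe pair $(u,v)$ with $(v,u)\in\tau$.*

*Proof* We first pass to an equivalent network in which all arcs between inner nodes follow $\tau$. For an inner node $u$, let
$$g_u=c(u,t)-c(s,u)+\sum_{v:(v,u)\in\tau}c(u,v)-\sum_{v:(u,v)\in\tau}c(v,u).$$
Define capacities $r$ by
$$r(s,u)=\max(-g_u,0),\qquad r(u,t)=\max(g_u,0),$$
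$$r(u,v)=c(u,v)+c(v,u)\quad\text{for }(u,v)\in\tau,$$
and let $r$ be zero on all other arcs.

*Claim* The networks $c$ and $r$ have the same minimum cuts.

Let $x$ be the indicator vector of a cut $S$. For each $(u,v)\in\tau$, rewrite the contribution of the arc $(v,u)$ using $x_v(1-x_u)=x_u(1-x_v)+x_v-x_u$. This gives
$$c(S)-c(\{s\})=\sum_{u\text{ inner}}g_ux_u+\sum_{(u,v)\in\tau}r(u,v)\,x_u(1-x_v).$$
The right-hand side equals $r(S)-r(\{s\})$, and the claim follows.

Let $\Delta=\max_u|g_u|$, or $\Delta=0$ if there are no inner nodes. If $\Delta=0$, then $r(\{s\})=0$ and we are in case 1. Otherwise put $M=2n^3$ and
$$r'=\frac{M}{\Delta}\,r,\qquad \tilde r=\min(\lfloor r'\rfloor,\,nM).$$
No division is needed to obtain $\tilde r$. For each arc $e$ we compare $Mr(e)$ with $j\Delta$ for all $j\le nM$ in parallel. We then compute an integral maximum flow $\varphi$ for $\tilde r$, and denote its value by $|\varphi|$.

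*Claim* Every minimum cut $S$ of $c$ satisfies
$$\sum_{e\text{ leaving }S}\bigl(r'(e)-\varphi(e)\bigr)+\sum_{e\text{ entering }S}\varphi(e)\le n^2.\tag{1}$$

Each arc out of $s$ has $\tilde r\le M$, so $|\varphi|<nM$. Let $\tilde S$ be a minimum cut of $\tilde r$. Its capacity is $|\varphi|$, so every arc leaving it has $\tilde r<nM$, and hence $\tilde r=\lfloor r'\rfloor$. By the first claim,
$$r'(S)\le r'(\tilde S)\le|\varphi|+n^2.$$
The left-hand side of (1) is $r'(S)-|\varphi|$, which proves the claim.

All terms in (1) are non-negative. Choose $w$ with $|g_w|=\Delta$. One of the arcs $(s,w)$ and $(w,t)$, call it $e$, has $r'(e)=M$, and the other has capacity $0$.

If $\varphi(e)\le n^3$, then $r'(e)-\varphi(e)\ge n^3>n^2$. By (1) the arc $e$ leaves no minimum cut, so it is a safe pair and we are in case 2.

If $\varphi(e)>n^3$, then by flow conservation at $w$, one of the fewer than $n$ arcs of $\tau$ incident with $w$ carries more than $n^2$ units. Call this arc $(v,u)$. By (1) it enters no minimum cut, so $(u,v)$ is safe and we are in case 3. □

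### 3.2 Predicting a Linear Order

We now need a way of choosing $\tau$ for which case 3 is rare. A mistake bound of the order we need is due to Hazan, Kale and Shalev-Shwartz [8], who represent linear orders by positive semidefinite matrices with small diagonal. We use such a representation with a log-determinant potential, as in Christiano [4]. The advantage of this version is that each prediction takes just one exact matrix inversion.

Let $|V|=n$ and set
$$k=\lceil\log n\rceil,\qquad \beta=k+2,\qquad \eta=\frac1{16\beta^2}.$$
Our matrices are symmetric and have two indices, $u$ and $u'$, for each $u\in V$. For $u\ne v$ define
$$d_X(u,v)=X_{u,v'}-X_{v,u'},\qquad C_{uv}=E_{v,u'}+E_{u',v}-E_{u,v'}-E_{v',u}.$$
Then $d_X(v,u)=-d_X(u,v)$ and $\operatorname{Tr}(C_{uv}X)=-2d_X(u,v)$. We read $d_X(u,v)>0$ as the prediction that $u$ comes before $v$.

The predictor keeps a matrix $B$, which is initially the identity. Writing $X=B^{-1}$, we allow two kinds of update:

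- A *diagonal update* adds $\eta E_{i,i}$ to $B$. It is allowed when $X_{i,i}>\beta$.
- A *pair update* for $(u,v)$ adds $\eta C_{uv}$ to $B$. It is allowed when $d_X(u,v)\le0$ and every diagonal entry of $X$ is at most $\beta$.

**Theorem 3** *Allowed updates keep $B$ positive definite. If the pairs used in a finite sequence of allowed updates form an acyclic graph on $V$, then the sequence has length at most $32nk\beta^2=O(n\log^3n)$.*

The same pair may be used more than once.

*Proof* We will use the inequality $\ln(1+z)\ge z-z^2$, valid for $z\ge-\frac12$.

A diagonal update clearly keeps $B$ positive definite. It increases $\ln\det B$ by
$$\ln(1+\eta X_{i,i})\ge\ln(1+\eta\beta)\ge\eta\beta-\frac{\eta}{16}.\tag{2}$$

Consider next a pair update. We can write $C_{uv}=\sum_{j=1}^4\pm z_jz_j^{\mathsf T}$, where the $z_j$ form an orthonormal basis of the space spanned by the coordinates $u,u',v,v'$. By the triangle inequality for the trace norm, the eigenvalues $\mu_i$ of $X^{1/2}C_{uv}X^{1/2}$ satisfy
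$$\sum_i|\mu_i|\le\sum_{j=1}^4z_j^{\mathsf T}Xz_j=X_{u,u}+X_{u',u'}+X_{v,v}+X_{v',v'}\le4\beta.$$
In particular $\eta|\mu_i|\le\frac12$, and so
$$B+\eta C_{uv}=B^{1/2}\bigl(I+\eta X^{1/2}C_{uv}X^{1/2}\bigr)B^{1/2}$$
is positive definite. The change in $\ln\det B$ is
$$\sum_i\ln(1+\eta\mu_i)\ge\eta\operatorname{Tr}(C_{uv}X)-16\eta^2\beta^2\ge-\eta.\tag{3}$$

Now suppose that the pairs form an acyclic graph. Choose distinct labels $\rho(u)\in\{0,1\}^k$ such that $\rho(u)<\rho(v)$, lexicographically, for every pair $(u,v)$ that is used. Take orthonormal vectors $e_p$, one for each binary string $p$ of length less than $k$, and let
$$a_u=\sum_{p:\ p0\text{ is a prefix of }\rho(u)}e_p,\qquad a_{u'}=\sum_{p:\ p1\text{ is a prefix of }\rho(u)}e_p.$$
Then $\langle a_u,a_{v'}\rangle$ is $1$ if $\rho(u)<\rho(v)$ and $0$ otherwise. Also $\|a_u\|^2+\|a_{u'}\|^2=k$.

Let $Y$ be the identity plus the Gram matrix of these $2n$ vectors. Thus $Y-I$ is positive semidefinite, $Y_{i,i}\le\beta-1$ for all $i$, and $\operatorname{Tr}Y=2n+nk$. Every pair that is used has $d_Y(u,v)=1$.

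Consider the potential
$$\Psi(B)=\operatorname{Tr}(BY)-\ln\det B.$$
It starts at $2n+nk$. Since $z-\ln z\ge1$ for $z>0$, it always satisfies
$$\Psi(B)\ge\operatorname{Tr}B-\ln\det B\ge2n.$$
A diagonal update increases $\operatorname{Tr}(BY)$ by at most $\eta(\beta-1)$, so by (2) it lowers $\Psi$ by at least $\eta/2$. A pair update decreases $\operatorname{Tr}(BY)$ by $2\eta$, so by (3) it lowers $\Psi$ by at least $\eta$. Hence there are at most $2nk/\eta=32nk\beta^2$ updates. □

## 4 A Parallel Algorithm for Minimum Cut

### 4.1 A Short Sequence of Decisions

Fix an input network with $n$ nodes. A *history* $H$ is a list of *events*, each of one of the forms
$$\mathsf{diag}(i),\qquad\mathsf{pair}(u,v),\qquad\mathsf{merge}(u,v),\qquad\mathsf{stop}.$$
An event can be encoded with $\ell=O(\log n)$ bits.

A history determines a matrix and a graph:

- The matrix $B_H$ is obtained from the identity by adding $\eta E_{i,i}$ for each event $\mathsf{diag}(i)$, and $\eta C_{uv}$ for each event $\mathsf{pair}(u,v)$.
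- The graph $G_H$ on $V$ has an arc $(u,v)$ for each event $\mathsf{pair}(u,v)$ or $\mathsf{merge}(u,v)$. It also has all arcs into $s$ and all arcs out of $t$.

Starting with the empty history, we repeatedly append the event $\mathrm{Next}(H)$, which is computed as follows.

1. Let $X=B_H^{-1}$. If some $X_{i,i}>\beta$, return $\mathsf{diag}(i)$ for the first such $i$.
2. In the input network, contract each strong component of $G_H$. Name the components of $s$ and $t$ after these nodes, and each other component after its first node.
3. On the inner nodes of the contracted network, let $(u,v)\in\tau$ if $d_X(u,v)>0$, or if $d_X(u,v)=0$ and $u<v$.
4. Apply Theorem 2 to the contracted network and $\tau$. In case 1, return $\mathsf{stop}$.
5. Otherwise we obtain a safe pair $(u,v)$. Return $\mathsf{merge}(u,v)$ if $G_H$ has a path from $v$ to $u$, and $\mathsf{pair}(u,v)$ if it does not.

We call the resulting sequence of events the *run*. The event $\mathsf{stop}$ changes neither $B_H$ nor $G_H$, so once it appears it repeats forever.

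**Theorem 4** *The run is well defined, and $\mathsf{stop}$ appears among its first $L=32nk\beta^2+n$ events. At that point, the strong component of $s$ in $G_H$ is a minimum cut. For every initial segment $H$ of the run of length $O(L)$, the event $\mathrm{Next}(H)$ can be computed quickly from $H$ and the capacities.*

*Proof* We show by induction that all arcs of $G_H$ are safe in the input network, and that the $\mathsf{diag}$ and $\mathsf{pair}$ events form a sequence of allowed updates.

Assume this for $H$. Then $B_H$ is invertible by Theorem 3, and an event returned in step 1 is an allowed update. The nodes $s$ and $t$ lie in different components, and the contraction in step 2 preserves the minimum cuts. So a pair found in step 4 is safe in the input network. For the same reason, if step 4 returns $\mathsf{stop}$, then the component of $s$ is a minimum cut.

Suppose that step 5 returns $\mathsf{pair}(u,v)$. We cannot be in case 2 of Theorem 2, because the reverse of any pair from that case is an arc of $G_H$. Therefore $(v,u)\in\tau$, which implies $d_X(u,v)\le0$. Since we passed step 1, the update is allowed. This completes the induction.

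*Claim* The arcs given by the $\mathsf{pair}$ events form an acyclic graph.

Suppose that they contain a cycle, and let $(u,v)$ be the arc of the cycle whose first $\mathsf{pair}$ event comes last. At that moment the rest of the cycle was a path from $v$ to $u$ in $G_H$. Step 5 would then have returned $\mathsf{merge}(u,v)$, a contradiction.

By the claim and Theorem 3, any initial segment of the run has at most $32nk\beta^2$ events of the types $\mathsf{diag}$ and $\mathsf{pair}$. A $\mathsf{merge}$ event unites at least two strong components, so there are at most $n-2$ of these. This gives the bound $L$.

Finally, $16\beta^2B_H$ is an integer matrix with polynomially bounded entries, which we obtain by counting events in $H$. Computing $\mathrm{Next}(H)$ thus takes one matrix inversion, one transitive closure, some sums and comparisons, and one application of Theorem 2. □

### 4.2 Taking Many Decisions at Once

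*Proof of Theorem 1* Let $q=\lfloor\log P/(2\ell)\rfloor$. If $c_0$ is large enough, then $1\le q\le n$. We compute the run in rounds of $q$ events.

Suppose that the initial segment $H$ is known. For each of the at most $2^{q\ell}\le\sqrt P$ sequences $(e_1,\dots,e_q)$ of events, a separate group of processors tests the $q$ conditions
$$\mathrm{Next}(H,e_1,\dots,e_{j-1})=e_j\qquad(1\le j\le q),$$
all at the same time. When the argument is not an initial segment of the run, the procedure for $\mathrm{Next}$ may return anything within its usual time bound.

By induction on $j$, exactly one sequence passes all its tests, namely the true continuation of the run. Its group appends that sequence to $H$.

By Theorem 4, a round takes time $O(\log^2n)$. It uses $\sqrt P\cdot n^{O(1)}$ processors, which is at most $P$ if $c_0$ is large enough. After
$$\left\lceil\frac Lq\right\rceil=O\!\left(\frac{n\log^4n}{\log P}\right)$$
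rounds the history contains $\mathsf{stop}$. We output the component of $s$ and its capacity. Every part of this computation is linear. □

**Observation 1** *The algorithm never uses that the capacities are integers, so it works unchanged on real numbers. Its only non-uniform ingredient is the list of random strings from Section 2.1. The list may instead be drawn at random. When $\log P$ is at least a large constant times $\log^2n$, it can be avoided altogether by using the matching circuits of [5], which have depth $O(\log^2n)$ and size $n^{O(\log n)}$. So the machine in Corollary 1(1) can be made deterministic and uniform.*

## 5 Lower Bounds

The lower bound for max-flow in this section is, in substance, Mulmuley's [14]. We include a proof because we need it for all $P$ and all degrees. Our proof is shorter than his because it does not try to bound the bit-length of the hard instances.

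**Theorem 5** *Consider a deciding machine with $P$ processors, time $T$ and degree $D$. Restrict it to a set of inputs that are affine functions of at most three integer parameters. Then there is a non-zero polynomial $g$ in the parameters, of degree $(2PD)^{O(T)}$, with the following property. Whenever two parameter vectors receive different answers, $g$ vanishes somewhere on the closed segment between them.*

*Proof* By adding $O(1)$ steps, we may assume that the answer is determined by the outcomes of the branches.

Fix these outcomes up to some step. The next step tests at most $P$ polynomials of degree at most $D$ in the parameters. Such polynomials have $O((PD)^3)$ sign patterns [17]. Hence there are $(2PD)^{O(T)}$ possible sequences of outcomes.

Let $g$ be the product of all non-zero polynomials that are tested along any of these sequences. If two inputs receive different answers, consider the first step at which their outcomes differ. Some factor of $g$ is positive at one of them and not at the other, so it has a zero on the segment. □

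### 5.1 Max-Flow

**Theorem 6** *If a machine with $P$ processors, time $T$ and degree $D$ decides max-flow on all $n$-node networks with integer capacities, then $T\log(2PD)=\Omega(n)$. In particular, $T(T+\log P)=\Omega(n)$.*

*Proof* We need a family of networks with exponential parametric complexity. Such families were first constructed by Carstensen [3], and the following version is convenient.

Let $m=\lfloor(n-2)/2\rfloor$, $K=2^{m+4}$, and $w_i=2^mK^{m-i}$ for $1\le i\le m$. Take inner nodes $u_1,\dots,u_m,v_1,\dots,v_m$. For $\lambda\in[-1,1]$, set
$$c(s,u_i)=c(v_i,t)=w_i(1+\lambda),\qquad c(u_i,t)=c(s,v_i)=w_i(1-\lambda).$$
For $j<i$, join $u_i$ with $v_j$, and $v_i$ with $u_j$, by arcs of capacity $2^{1-j}w_i$ in both directions.

Describe a cut by signs $x_i,y_i\in\{\pm1\}$, which are positive when it contains $u_i$ and $v_i$, respectively. Its capacity is a constant, independent of $\lambda$, minus $\sum_iw_iA_i$, where
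$$A_i=x_i\Bigl(\lambda+\sum_{j<i}2^{-j}y_j\Bigr)+y_i\Bigl(-\lambda+\sum_{j<i}2^{-j}x_j\Bigr)\in[-4,4].$$

*Claim* If $\sigma\in\{\pm1\}^m$ and $\bigl|\lambda-\sum_j\sigma_j2^{-j}\bigr|\le2^{-m-1}$, then $x=\sigma$, $y=-\sigma$ is the minimum cut.

Compare it with any other cut, and let $i$ be the first index at which the two differ. They agree on $A_j$ for $j<i$. For both, $A_i=(x_i-y_i)h$, where $h=\lambda-\sum_{j<i}\sigma_j2^{-j}$ satisfies $\sigma_ih\ge2^{-m-1}$. So $A_i\ge2^{-m}$ for our cut and $A_i\le0$ for the other. The remaining terms differ in total by at most
$$8\sum_{j>i}w_j<\frac{16w_i}{K}=2^{-m}w_i,$$
which proves the claim.

Let $F(\lambda)$ be the minimum capacity of a cut. On the interval belonging to $\sigma$, the function $F$ has slope $-2\sum_iw_i\sigma_i$. These slopes are distinct, so the graph of $F$ contains segments of $2^m$ different lines.

Now take integer parameters $(Q,\Lambda,Z)$ with $Q>0$ and $|\Lambda|\le Q$. Give the machine the network for $\lambda=\Lambda/Q$, scaled by $Q$, and the threshold $Z$. This input is an integer linear function of the parameters, and it is accepted exactly when $QF(\Lambda/Q)\ge Z$. Let $g$ be given by Theorem 5, and let $g^*$ be its homogeneous part of highest degree.

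Fix a rational $\lambda\in[-1,1]$, and let $Q$ run through the positive multiples of its denominator. The thresholds $QF(\lambda)$ and $QF(\lambda)+1$ receive different answers, so
$$g\bigl(Q,\,Q\lambda,\,QF(\lambda)+\theta_Q\bigr)=0\quad\text{for some }\theta_Q\in[0,1].$$
Dividing by $Q^{\deg g}$ and letting $Q\to\infty$ gives $g^*(1,\lambda,F(\lambda))=0$.

The non-zero polynomial $g^*(1,\cdot,\cdot)$ therefore vanishes on $2^m$ different lines. It follows that $2^m\le\deg g\le(2PD)^{O(T)}$. The last statement of the theorem is the case $D=2^T$. □

*Proof of Corollary 1* All upper bounds come from Theorem 1, with $\log P=\lceil\sqrt n\log^3n\rceil$ for the first. Theorem 6 gives $T=\Omega(\min(\sqrt n,\,n/\log P))$, which is $\Omega(n/\log P)$ when $P\ge2^{\sqrt n}$. For $D=1$ it gives $T=\Omega(n/\log P)$ for every $P\ge2$. □

### 5.2 Subset-Sum and Knapsack

The model cannot find the parity of an integer quickly [14], and subset-sum can express parity.

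**Corollary 2** *Consider a PRAM without bit operations with $P$ processors and time $T$.*

1. *If it decides subset-sum on $n$ items with $(n+1)$-bit numbers, then $T(T+\log P)=\Omega(n)$.*
2. *If it approximates knapsack on $n$ items with ratio $1+\varepsilon$, where $0<\varepsilon\le\frac14$, then $T(T+\log P)=\Omega(\min(n,\log\frac1\varepsilon))$.*

In the second item, the machine must output an integer $z$ with $z\le z^*\le(1+\varepsilon)z$, where $z^*$ is the optimum.

*Proof* With the weights $2,4,\dots,2^n$, a target $0\le W<2^{n+1}$ is attainable exactly when it is even. Apply Theorem 5 with the single parameter $W$. The polynomial $g$ has a zero in each of the $2^n$ disjoint intervals $[2j,2j+1]$, and the first item follows by taking $D=2^T$.

For the second item, let $b=\min(n,\lfloor\log\frac1\varepsilon\rfloor-1)$. Use the weights $2,4,\dots,2^b$ and $n-b$ further copies of $2$, with values equal to weights. For a capacity $W<2^{b+1}$, the optimum is $z^*=2\lfloor W/2\rfloor<1/\varepsilon$. Hence $z^*-z<1$, and so $z=z^*$. Comparing $z$ with $W$ decides whether $W$ is even, and we conclude as before. □

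**Observation 2** *Subset-sum is unlikely to have an analogue of Corollary 1(1). Suppose that a machine with constants of $n^{O(1)}$ bits decides it with $T+\log P=o(n)$. On $O(n)$-bit inputs its registers hold at most $2^Tn^{O(1)}$ bits, so it can be simulated by Boolean circuits of size $2^{o(n)}$. By [2, Theorem 5], satisfiability of a circuit with $S$ gates and inputs reduces to subset-sum with $O(S)$ items of $O(S)$ bits. With the sparsification lemma [9], this contradicts the non-uniform Exponential-Time Hypothesis. Under that hypothesis, then, the least possible value of $T+\log P$ for such machines is $\tilde\Theta(\sqrt n)$ for max-flow but is not $o(n)$ for subset-sum, although the lower bounds proved above are the same for both.*

## 6 Open Problems

For machines of unrestricted degree with polynomially many processors, the time needed for max-flow is still only known to lie between $\Omega(\sqrt n)$ and $\tilde O(n)$. By Theorem 6, a running time of $n^{1-\delta}$ would require degree $2^{\Omega(n^\delta)}$. Can such high degrees be put to use without many processors?

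Our algorithm keeps no flow, and this is what allows it to take many decisions at once. Can a maximum flow itself be found in time $\tilde O(n/\log P)$?

Finally, Mulmuley proved the same lower bound for minimum-cost flow. There both the costs and the capacities may be large, and Theorem 2 does not apply. Is his bound nearly optimal for that problem too?

## References

1. Berkowitz, S.J.: On computing the determinant in small parallel time using a small number of processors. Inf. Process. Lett. **18**(3), 147–150 (1984)
2. Buhrman, H., Loff, B., Torenvliet, L.: Hardness of approximation for knapsack problems. Theory Comput. Syst. **56**, 372–393 (2015)
3. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Program. **26**, 64–75 (1983)
4. Christiano, P.: Online local learning via semidefinite programming. In: Proceedings of the 46th STOC (2014)
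5. Fenner, S., Gurjar, R., Thierauf, T.: Bipartite perfect matching is in quasi-NC. In: Proceedings of the 48th STOC (2016)
6. Goldman, S.A., Rivest, R.L., Schapire, R.E.: Learning binary relations and total orders. SIAM J. Comput. **22**(5), 1006–1034 (1993)
7. Goldschlager, L.M., Shaw, R.A., Staples, J.: The maximum flow problem is log space complete for P. Theor. Comput. Sci. **21**, 105–111 (1982)
8. Hazan, E., Kale, S., Shalev-Shwartz, S.: Near-optimal algorithms for online matrix prediction. SIAM J. Comput. **46**(2), 744–773 (2017)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
10. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**(4), 761–777 (2001)
11. Jiang, H.: Minimizing convex functions with rational minimizers. J. ACM **70**(1) (2022)
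12. Karczmarz, A., Pilarski, P.: Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171 (2026)
13. Karp, R.M., Upfal, E., Wigderson, A.: Constructing a perfect matching is in Random NC. Combinatorica **6**(1), 35–48 (1986)
14. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**(4), 1460–1509 (1999)
15. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**(1), 105–113 (1987)
16. Orlin, J.B.: A faster strongly polynomial minimum cost flow algorithm. Oper. Res. **41**(2), 338–350 (1993)
17. Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris **316**, 573–577 (1993)
18. Sen, S.: The hardness of speeding-up knapsack. Technical report, BRICS (1998)
19. Tardos, É.: A strongly polynomial minimum cost circulation algorithm. Combinatorica **5**(3), 247–255 (1985)
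20. Yao, A.C.: On the parallel computation for the knapsack problem. In: Proceedings of the 13th STOC, pp. 123–127 (1981)
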